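# Minimal ReLU Networks Overfit Like the Nearest-Neighbor Rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the test error of the smallest ReLU network, with unrestricted real weights, that fits a noisy training set. Fix any input distribution satisfying a mild separation condition, and any conditional law $\eta(x)=\mathbb P(Y=1\mid X=x)$ with $H(Y|X)>0$. Over all architectures, the fewest neurons needed to interpolate $N$ samples is $(1+o(1))(6N\,H(Y|X))^{1/3}$. The test error of every network attaining this minimum tends to $2\,\mathbb E[\eta(1-\eta)]$, the limiting error of the nearest-neighbor rule. For fully connected networks of depth $L$ with the fewest parameters, the same error formula holds up to $O(L^{-1/2})$. Below the interpolation threshold we obtain the training and test errors of empirical risk minimization as functions of network size: they follow Shannon's rate–distortion curve. The proofs rest on matching upper and lower bounds, including the leading constant, on the number of bits a ReLU network can store.

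## 1 Introduction

A network trained to zero error on noisy labels usually predicts worse than the Bayes classifier but far better than chance. Mallinar et al. [1] named this behavior *tempered overfitting*. In their experiments the error on clean labels is close to the noise level, as it is for the nearest-neighbor rule [2].

Harel et al. [3] explained this for the most direct form of Occam's razor, which returns the smallest interpolating network. They study threshold networks with binary weights, and labels that differ from those of a small teacher network with probability $\varepsilon$. For independent flips the test error tends to $2\varepsilon(1-\varepsilon)$. For arbitrary flips they obtain the weaker bound $1-2^{-H(\varepsilon)}$.

Their argument uses the fact that one weight is one bit. With $Q$ values per weight their bound becomes $1-Q^{-H(\varepsilon)}$, which is vacuous for real weights. This reflects a real obstacle: a deep ReLU network can read many labels out of one weight, so its size is not a description length. Tight results for richer weights, and for networks that do not interpolate, are among the problems left open in [3].

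We resolve both problems for real-weight ReLU networks, and we also remove the teacher and the independence of the noise.

**Contributions.**

- **A Cover–Hart theorem for minimal networks** (Section 4.1). For any fixed label distribution, every interpolator with the fewest neurons has limiting error $2\,\mathbb E[\eta(1-\eta)]$. On each fixed region it outputs the label 1 as often as that label occurs there. The same holds for the fewest parameters as the depth grows.
- **The whole curve up to interpolation** (Section 4.2). We compute the training and test errors of empirical risk minimizers at each size. For independent noise, a minimizer with training error $\tau<\varepsilon$ has clean test error $(\varepsilon-\tau)/(1-2\tau)$.
- **A sharper agnostic bound** (Section 4.3). Uniformly over distributions, $1-2^{-H(\varepsilon)}$ can be replaced by $2\varepsilon(1-\varepsilon)$ at all but boundedly many scales of the sample size.
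- **Sharp storage bounds** (Section 3). Networks with $U$ ReLUs store $(1+o(1))U^3/6$ bits, and all of these bits can be used for compressing labels, with or without errors.

## 2 Setting

**Notation.** Logarithms are in base 2. For $a,b\in[0,1]$ let
$$\mathrm{CE}(a,b)=-a\log b-(1-a)\log(1-b),\qquad H(a)=\mathrm{CE}(a,a),\qquad \mathrm{KL}(a\|b)=\mathrm{CE}(a,b)-H(a).$$
Limits are taken as $N\to\infty$, and "w.h.p." means with probability tending to one. Unless stated otherwise, the dimension, distribution and depth may depend on $N$. A constant $A\ge1$ is fixed throughout.

### 2.1 Model: ReLU networks with real weights

**Definition 2.1.** A *ReLU network* on $\mathbb R^d$ is a finite sequence of neurons. Each computes the positive part of an affine function of the input and the earlier neurons. The network predicts $h(x)=\mathbb 1\{g(x)>0\}$, where $g$ is affine in the input and all neurons.

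It is *fully connected of depth $L$* if its neurons form layers of widths $d_1,\dots,d_{L-1}$, each layer reads only the preceding one, and $g$ reads only the last. It then has $\sum_{l=1}^L d_l(d_{l-1}+1)$ parameters, where $d_0=d$ and $d_L=1$.

All coefficients are arbitrary real numbers. We treat two notions of size together.

| | Neuron count | Parameter count |
|---|---|---|
| Networks allowed | all | fully connected, depth $L$ |
| Size $s$ | number of neurons $U$ | number of parameters $W$ |
| Capacity $\mathrm{cap}(s)$ | $U^3/6$ | $\tfrac12LW\log N$ |
| Slack $\Delta$ | $0$ | $1/L$ |
| Standing conditions | $d=o(N^{1/3})$ | $d\le N^{1-\Omega(1)}$, $\;3C_0\le L\le N^{o(1)}$ |

Here $C_0=C_0(A)$ is the constant of Theorem 3.1. The second column is the real-weight counterpart of the setting of [3]. We write $\mathcal H_s$ for the classifiers computed by networks of size at most $s$. The capacity of a network is $\mathrm{cap}$ evaluated at its size.

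### 2.2 Data model: separated inputs and general labels

Let $(X,Y)\sim\mathcal D$ on $\mathbb R^d\times\{0,1\}$. Put
$$\eta(x)=\mathbb P(Y=1\mid X=x),\qquad \varepsilon(x)=\min\{\eta(x),1-\eta(x)\},\qquad \mathsf H=H(Y|X)=\mathbb E\,H(\eta(X)).$$
The training set $S=\{(x_i,y_i)\}_{i=1}^N$ is i.i.d. from $\mathcal D$. We call it *separated* if
$$\min_{i\ne j}\|x_i-x_j\|\ \ge\ N^{-A}\max_{i,j}\|x_i-x_j\|>0.$$

**Assumption 2.2 (Inputs).** W.h.p., $S$ is separated.

For a fixed distribution, a union bound shows that this holds with some $A$ if
$$\mathbb P(\|X-X'\|\le r)+\mathbb P(\|X\|\ge 1/r)=O(r^\alpha)$$
for some $\alpha>0$, where $X'$ is an independent copy of $X$. This covers bounded densities with a finite moment, and bounded densities on compact manifolds. On the Boolean cube, Assumption 2.2 follows from the condition $N^2\max_x\mathbb P(X=x)\to0$ of [3].

**Definition 2.3.** A *small partition* divides $\mathbb R^d$ according to the predictions of a bounded number of ReLU networks. For the neuron count, these networks have $o(N^{1/3})$ neurons. For the parameter count, they are fully connected, of depth at most $A$, with $N^{o(1)}$ neurons. We write $\bar\eta(x)$ for the mean of $\eta$ over the cell containing $x$.

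**Assumption 2.4 (Labels).** For every $\gamma>0$ there is a small partition with $\mathbb E|\eta-\bar\eta|\le\gamma$ for all large $N$.

**Every fixed distribution satisfies Assumption 2.4.** Indeed, finite dyadic grids are small partitions, and martingale convergence applies to them. The assumption matters only when $\mathcal D$ changes with $N$. It then includes a small teacher with independent label flips.

### 2.3 Learning problem

The test error is $\mathcal L_{\mathcal D}(h)=\mathbb P(h(X)\ne Y)$. The training error $\mathcal L_S(h)$ is the fraction of $S$ that $h$ misclassifies. An *interpolator* has $\mathcal L_S(h)=0$.

We study interpolators of least size, and minimizers of $\mathcal L_S$ over $\mathcal H_s$. Neither is unique, and our results hold for every choice.

## 3 Fitting a noisy training set

Suppose that guessing the label 1 with probability $p(x_i)$ is a reasonable model of the data. Such a guess errs at $x_i$ with probability $|y_i-p(x_i)|$. Lowering that probability to $\delta_i$ has information cost
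$$I_i=\mathrm{KL}\big(\delta_i\,\big\|\,|y_i-p(x_i)|\big).\tag{1}$$
When $\delta_i=0$, this is the log loss of $p$. ReLU networks can pay essentially this cost and no more.

**Theorem 3.1 (Fitting labels at their information cost).** There is $C_0=C_0(A)$ such that the following holds for fixed $\kappa,B>0$ and all large $N$. Let $S$ be any separated training set. Let $p:\mathbb R^d\to[0,1]$ be constant on the cells of a small partition, and let $\delta_i\in[0,1]$ satisfy $I_i\le B$. If $\mathrm{cap}(s)\le3N$ and
$$\sum_i I_i\le(1-C_0\Delta)\,\mathrm{cap}(s)-\kappa N,$$
then some $h\in\mathcal H_s$ makes at most $\sum_i\delta_i+\kappa N$ errors on $S$, and none at a point with $\delta_i=0$.

The matching upper bound is the following.

**Theorem 3.2 (Counting labelings).** If $\mathrm{cap}(s)=\Theta(N)$, then $\mathcal H_s$ induces at most $2^{\mathrm{cap}(s)+o(N)}$ labelings of any $N\lceil\log N\rceil$ points.

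Taking equally spaced points, $p=1/2$ and $\delta_i=0$ gives a consequence of independent interest.

**Corollary 3.3.** For $d=o(U)$, the class of ReLU networks with $U$ neurons has VC dimension $(1/6+o(1))U^3$.

**Proof idea.** We divide the sample into buckets and give each bucket a few weights, which serve as the seed of a random code. The network multiplies the seed by hashed features of $x$, reduces the result modulo one, and compares it with $p(x)$. Distinct seeds give pairwise independent predictions, so a suitable seed exists once there are enough seeds.

A seed can be as long as the reduction modulo one permits. Each later neuron can fold the line once, so each of the roughly $i$ weights entering neuron $i$ can hold $U-i$ bits. This suggests the total $\sum_i i(U-i)\sim U^3/6$. Reaching it requires almost every neuron to do three jobs, on different inputs: supply a feature, read a seed, and fold. The proofs are in Appendices B.1 and C.

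## 4 Overfitting of minimal networks

### 4.1 Min-size interpolators

**Theorem 4.1 (Nearest-neighbor law).** Under Assumptions 2.2 and 2.4 there is $C=C(A)$ such that w.h.p. the following hold.

1. The least size $s_{\min}$ of an interpolator satisfies
$$\mathsf H-o(1)\le\frac{\mathrm{cap}(s_{\min})}{N}\le(1+C\Delta)\mathsf H+o(1).$$
2. Every interpolator $h$ of size at most $(1+o(1))s_{\min}$ satisfies
$$\big|\mathcal L_{\mathcal D}(h)-2\,\mathbb E[\eta(1-\eta)]\big|\le C\sqrt{\Delta\mathsf H}+o(1).$$
3. If $\mathcal D$ and a Borel set $V$ are fixed, every such $h$ satisfies
$$\big|\mathbb P(X\in V,\,h(X)=1)-\mathbb P(X\in V,\,Y=1)\big|\le C\sqrt{\Delta\mathsf H}+o(1).$$

The statements are asymptotically exact for the neuron count. They are also exact for the parameter count whenever $L\to\infty$, however slowly.

Let $\mathcal L^*=\mathbb E\,\varepsilon(X)$ be the Bayes error. By concavity, the limit in part 2 lies between $\mathcal L^*$ and $2\mathcal L^*(1-\mathcal L^*)$. It equals $\mathcal L^*$ only if $\eta\in\{0,\frac12,1\}$ almost surely. For every other fixed distribution, overfitting is tempered.

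### 4.2 Networks too small to interpolate

For $0\le\tau<1/2$ define
$$\mathrm{Rate}(\tau)=\mathbb E\big(H(\varepsilon(X))-H(\tau)\big)_+,\qquad \mathrm{Train}(\tau)=\mathbb E\min\{\varepsilon(X),\tau\},$$
$$\mathrm{Test}(\tau)=\mathcal L^*+\frac{\mathbb E\big[(1-2\varepsilon(X))\,(\varepsilon(X)-\tau)_+\big]}{1-2\tau}.$$
The first two functions parametrize the rate–distortion curve of $Y$ given $X$.

**Theorem 4.2 (Errors as functions of size).** Suppose Assumptions 2.2 and 2.4 hold. Fix $\tau\in(0,1/2)$ with $\mathrm{Rate}(\tau)$ bounded away from zero, and let
$$\mathrm{cap}(s)/N=\mathrm{Rate}(\tau)+o(1).$$
Then w.h.p. every minimizer $h$ of the training error over $\mathcal H_s$ satisfies
$$|\mathcal L_S(h)-\mathrm{Train}(\tau)|\le C\Delta+o(1),\qquad |\mathcal L_{\mathcal D}(h)-\mathrm{Test}(\tau)|\le C\sqrt\Delta+o(1),$$
where $C=C(A,\tau)$.

For a fixed distribution, every capacity per sample in $(0,\mathsf H)$ equals $\mathrm{Rate}(\tau)$ for exactly one $\tau$. As the capacity crosses this interval, $\mathrm{Train}$ falls from $\mathcal L^*$ to zero. Meanwhile $\mathrm{Test}$ rises monotonically from the Bayes error to the nearest-neighbor error, with no jump at the interpolation threshold.

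### 4.3 Arbitrary labels in growing dimension

We now drop Assumption 2.4.

**Theorem 4.3 (Agnostic bounds).**

1. Suppose Assumption 2.2 holds, and some network as small as those in Definition 2.3 has test error $\varepsilon^\star\le1/2$. Then w.h.p. every min-size interpolator satisfies
$$\mathcal L_{\mathcal D}(h)\le1-2^{-(1+C\Delta)H(\varepsilon^\star)}+o(1),\qquad C=C(A).$$
2. For every $\kappa>0$ there is $M=M(A,\kappa)$ with the following property. For every $d$ and every $\mathcal D$ there is a set $\mathcal E$, a union of at most $M$ intervals $[n,Mn]$, such that for each $N\ge Md^3$ outside $\mathcal E$ the following has probability at least $1-\kappa$. If $S$ is separated, every interpolator with the fewest neurons satisfies
$$\mathcal L_{\mathcal D}(h)\le2\varepsilon_N(1-\varepsilon_N)+\kappa.$$
Here $\varepsilon_N$ is the infimum of $\mathcal L_{\mathcal D}$ over networks with at most $N^{1/3}$ neurons.

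Part 1 carries the bound of [3] over to real weights. Part 2 says that, at most sample sizes, no label distribution is worse than independent noise.

### 4.4 Discussion

**Proof idea.** Suppose $h$ outputs 1 on a fraction $p$ of a cell in which the labels have mean $\eta$. It fits $n$ typical labels from that cell with probability about $2^{-n\,\mathrm{CE}(\eta,p)}$. So a class can contain such an interpolator only if its capacity is at least $N\,\mathbb E\,\mathrm{CE}(\eta,p)$.

Theorem 3.1 shows that capacity $N\,\mathbb E\,\mathrm{CE}(\eta,\eta)$ suffices. A minimal network therefore has $\mathbb E\,\mathrm{KL}(\eta\|p)\approx0$, which forces $p\approx\eta$. This explains why the leading constants in Section 3 must agree: any constant-factor gap would leave $p$ undetermined. Appendices B and D give the proofs.

## 5 Related work

**Tempered overfitting.** The closest results are those of Harel et al. [3] for binary networks and of Manoj and Srebro [4] for shortest programs. We follow their plan of matching a compression scheme to a generalization bound. Zhu and Srebro [5] analyze two-part description-length rules in the worst case over description languages.

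For real-weight ReLU networks, tempered overfitting was proved in one input dimension in [6, 7]. Madhow and Wang [8] bound the error of randomly sampled deep interpolators with continuous weights. Their bound grows with the width and with $\log N$, so it does not identify a limit. To our knowledge, the limiting error of min-size networks with real weights was not previously known.

**Interpolators as samplers.** Nakkiran and Bansal [9] conjectured that interpolating classifiers reproduce the label distribution on every region they can distinguish. Part 3 of Theorem 4.1 proves a large-sample form of this for minimal networks. Related behavior is known in compression-based denoising, through Donoho's Kolmogorov sampler [10] and the empirical distribution of good source codes [11]. The rate–distortion curve and its optimal test channel are classical [12].

**Memorization and VC dimension.** Reading many bits from one weight goes back to [13], and folding by zigzag maps is used in [14]. Bartlett et al. [15] proved the VC bounds $\Omega(WL\log(W/L))$, $O(WL\log W)$ and $O(WU)$. Theorem 3.2 uses their method and that of [16], keeping track of the constant. Memorization with few parameters is studied in [17, 18], with bounds that lose constant or logarithmic factors.

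**Ingredients.** Assigning seeds to intervals and finding them by pairwise independence comes from [3], building on [19]. Independence through private table entries is Siegel's hashing idea [20]. Lemma A.1 is a standard two-level lookup, as in [21]. The large second sample in Lemma B.1 follows Devroye [22]. The partition in Theorem 4.3 comes from the energy-increment argument behind regularity and multicalibration [23, 24].

## 6 Extensions, limitations, and future work

Our results concern global minimizers of size or training error. We give no efficient algorithm and make no claim about gradient descent or random interpolators. The constructions also use weights of high precision.

At a fixed depth $L$, the error is determined only up to $O(L^{-1/2})$, and the least admissible depth is not optimized. The exact law at a small fixed depth may depend on the input distribution. Some hypothesis like separation is needed in Theorem 3.1, since shattering every set of $N$ points in general position requires $\Omega(N)$ parameters [25]. We do not know whether the exceptional sample sizes in Theorem 4.3 can be removed.

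## Appendix A. Preliminaries

Our constructions need to be correct only on a finite set of inputs. On such a set, the following operations are available for any affine function $g$ of quantities already computed.

- **Thresholding.** For large $M$, $\;\mathbb 1\{g>0\}=(Mg)_+-(Mg-1)_+$.
- **Gating.** If $\chi\in\{0,1\}$, then $\chi\,g_+=(g-M(1-\chi))_+$ for large $M$.
- **Copying.** One neuron passes a nonnegative value through a layer.

**Lemma A.1 (Step functions).** A nonnegative function of one nonnegative variable that is constant on each of $m$ intervals can be computed on any finite set by $O(\sqrt m)$ neurons in $O(1)$ layers.

*Proof.* Move the endpoints off the finite set without changing the values on it. Add empty intervals so that $m$ is a square. Index the intervals lexicographically by $(a,b)\in[\sqrt m]^2$, with left endpoints $\theta_{ab}$ and values $\varphi_{ab}$.

For an input $t$, differences of the thresholds $\mathbb 1\{t>\theta_{a1}\}$ give indicators $e_a$ of its first index. Differences of the thresholds $\mathbb 1\{t>\sum_a\theta_{ab}e_a\}$ then give indicators $e'_b$ of its second index. The value is $\sum_be'_b\sum_a\varphi_{ab}e_a$, which takes one gate for each $b$. ∎

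**Zigzags.** Let $\langle u\rangle$ be the distance from $u$ to the nearest integer. For a positive integer $T$, define $Z_T:[0,1]\to[0,1]$ by $Z_T(v)=2\langle Tv/2\rangle$. It has $T$ linear pieces, so one layer of $T$ neurons computes it. Moreover,
$$Z_T\circ Z_{T'}=Z_{TT'},\qquad Z_T(2u/T)=2\langle u\rangle\quad(0\le u\le T/2),\qquad Z_2(v)=2v-4(v-\tfrac12)_+.\tag{2}$$

## Appendix B. Generalization bounds

### B.1 Proof of Theorem 3.2

We use Warren's bound in the form of [26, Theorem 8.3]. For $m\ge w$ polynomials $P_j$ of degree at most $D$ in $w$ variables, the vector $(\mathbb 1\{P_j>0\})_j$ takes at most $2(2emD/w)^w$ values. For any $m$ it therefore takes at most $2(2emD)^w$ values. Fix $n=N\lceil\log N\rceil$ inputs.

**Neuron count.** Here $U=\Theta(N^{1/3})$. Split the neurons into consecutive blocks of length $K=\lceil\sqrt U\rceil$. The first $c$ blocks have
$$w_c\le(cK)^2/2+cK(d+1)$$
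parameters. Fix which neurons of the first $c-1$ blocks are active on each input.

Now choose an input, a neuron of block $c$, and an on/off pattern for the earlier neurons of that block. The preactivation is then a polynomial of degree at most $U$ in $w_c$ variables. There are at most $n2^K$ such polynomials, and their signs determine the activity of block $c$ on all inputs. So block $c$ multiplies the number of activity patterns by at most $2^{w_c(K+O(\log N))}$.

The output contributes a further factor $2^{O(U^2\log N)}$. Since $d=o(U)$, the logarithm of the total is at most
$$\sum_{c\le\lceil U/K\rceil}w_c\,(K+O(\log N))+O(U^2\log N)\le(1+o(1))\,U^3/6.$$

**Parameter count.** Here $W=\Theta(N/(L\log N))$. Fix one of the at most $W^L$ lists of widths. Given the activity of the earlier layers, the $nd_l$ preactivations of layer $l$ are polynomials of degree at most $L$ in $W$ variables. Hence the logarithm of the number of labelings is at most
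$$L\log(2W)+W\sum_{l=1}^L\log\frac{2enLd_l}{W}\le W\max\sum_{l=1}^L\log d_l+O\big(WL\log(L\log N)\big),$$
with the maximum taken over the widths. The last term is $o(N)$ because $L=N^{o(1)}$. Finally, $d_ld_{l+1}\le W$ and $d_L=1$, so pairing consecutive layers gives $\sum_l\log d_l\le\frac L2\log W$. ∎

### B.2 An Occam inequality for infinite classes

**Lemma B.1.** Fix $B\ge1$. Let $\mathcal F$ be a class of functions with values in $[1/B,B]$ that has at most $2^{RN+o(N)}$ restrictions to any $n=N\lceil\log N\rceil$ points. For i.i.d. $z_1,\dots,z_N$, w.h.p. every $f\in\mathcal F$ satisfies
$$\frac1N\sum_{i=1}^N\log f(z_i)\le\log\mathbb Ef+R+o(1).$$

*Proof.* Fix $\kappa>0$, and suppose some $f$ violates the inequality with $\kappa$ in place of $o(1)$. Draw further points $z_{N+1},\dots,z_n$, and let $\hat f$ be the mean of $f$ over all $n$ points. Since $N/n\to0$, Chebyshev's inequality gives $\hat f\le2^{\kappa/2}\mathbb Ef$ with conditional probability at least $1/2$. So a violation has probability at most
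$$2\,\mathbb P\Big(\exists f\in\mathcal F:\ \prod_{i\le N}f(z_i)\ge\hat f^{\,N}\,2^{(R+\kappa/2)N}\Big).$$

Condition on the $n$ points without their order. For a fixed restriction of $f$, the expected product is the average of the products over all $N$-element subsets. By Maclaurin's inequality this is at most $\hat f^{\,N}$. Markov's inequality and a union bound over restrictions bound the probability by $2^{-\kappa N/2+o(N)}$. ∎

### B.3 The local behavior of a network

Given a partition with a bounded number of cells, let $p_h(x)$ be the mean of $h(X)$ over the cell of $x$. A bar over $\mathsf H$, $\mathrm{Rate}$, $\mathrm{Train}$ or $\mathrm{Test}$ means that $\eta$ is replaced by $\bar\eta$. Let $\bar\eta^\tau$ be $\bar\eta$ clipped to $[\tau,1-\tau]$, and put
$$\bar p_\tau=\frac{\bar\eta^\tau-\tau}{1-2\tau}.$$
Then $|\bar p_\tau-\bar\eta|\le\tau$ and $\overline{\mathrm{Test}}(\tau)=\mathbb E[\bar\eta+(1-2\bar\eta)\bar p_\tau]$.

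For a cell $c$, put $\Gamma_c(h)=\mathbb E[(Y-\bar\eta(X))\,h(X)\,\mathbb 1\{X\in c\}]$. Call the partition *$\gamma$-regular* if $\sum_c|\Gamma_c(h)|\le\gamma$ for every network of capacity at most $3N$. The condition $\mathbb E|\eta-\bar\eta|\le\gamma$ implies this.

Since $\mathbb 1\{h\ne Y\}=Y+(1-2Y)h$, regularity gives
$$\big|\mathcal L_{\mathcal D}(h)-\mathbb E[\bar\eta+(1-2\bar\eta)p_h]\big|\le2\gamma\tag{3}$$
for all such networks.

**Lemma B.2.** Fix $\tau\in(0,1/2)$ and let $\lambda=\log\frac{1-\tau}\tau$. Let $R\le3$ be bounded away from zero, and let the partition be $\gamma$-regular. W.h.p., every network $h$ of capacity at most $RN$ satisfies
$$2(1-2\tau)^2\,\mathbb E(p_h-\bar p_\tau)^2\le R-\overline{\mathrm{Rate}}(\tau)+\lambda\big(\mathcal L_S(h)-\overline{\mathrm{Train}}(\tau)\big)+\frac{3\gamma}\tau+o(1).\tag{4}$$

*Proof.* Put $q=\tau+(1-2\tau)p_h$, with value $q_c$ on cell $c$. Define
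$$f(x,1)=\frac{\tau+(1-2\tau)h(x)}{q(x)},\qquad f(x,0)=\frac{1-\tau-(1-2\tau)h(x)}{1-q(x)}.$$
These values lie in $[\tau,1/\tau]$. Computing the expectation cell by cell gives
$$\mathbb Ef=1+(1-2\tau)\sum_c\Gamma_c(h)\Big(\frac1{q_c}+\frac1{1-q_c}\Big)\le1+\frac{2\gamma}\tau.$$

Round each $q_c$ to a grid of mesh at most $1/N$ in $[\tau,1-\tau]$. This changes $f$ by $o(1)$ and leaves polynomially many choices of $q$. So Theorem 3.2 allows us to apply Lemma B.1.

The sample average of the logarithm of the numerator is $-\mathrm{CE}(\mathcal L_S(h),\tau)$. For the denominator it is $-\mathbb E\,\mathrm{CE}(\bar\eta,q)+o(1)$ uniformly in $q$, since only boundedly many (cell, label) frequencies are involved. Therefore
$$\mathbb E\,\mathrm{CE}(\bar\eta,q)\le R+\mathrm{CE}(\mathcal L_S(h),\tau)+3\gamma/\tau+o(1).\tag{5}$$

For $q\in[\tau,1-\tau]$ we have
$$\mathrm{CE}(\bar\eta,q)-\mathrm{CE}(\bar\eta,\bar\eta^\tau)\ \ge\ \mathrm{KL}(\bar\eta^\tau\|q)\ \ge\ 2(1-2\tau)^2(p_h-\bar p_\tau)^2.$$
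The first step is an equality when $\bar\eta=\bar\eta^\tau$. On $[0,\tau]$ its left side is nonincreasing in $\bar\eta$, and the case $\bar\eta>1-\tau$ is symmetric. The second step is Pinsker's inequality.

Checking clipped and unclipped cells separately also gives
$$\mathbb E\,\mathrm{CE}(\bar\eta,\bar\eta^\tau)=\overline{\mathrm{Rate}}(\tau)+\mathrm{CE}\big(\overline{\mathrm{Train}}(\tau),\tau\big).$$
Substitute both facts into (5). Since $\mathrm{CE}(\cdot,\tau)$ is affine with slope $\lambda$, this yields (4). ∎

## Appendix C. Fitting the labels (proof of Theorem 3.1)

We may assume $\kappa\le1$. The hypothesis implies $\kappa N\le\mathrm{cap}(s)\le3N$. Put $k=\lceil\log^2N\rceil$.

Sections C.2 and C.3 each specify a list of *buckets* $b$, with seed sets $\{1,\dots,F_b\}^k$. The seed lengths $\ell_b=k\log F_b$ will satisfy
$$k\le\ell_b\le N^{1/3+o(1)},\qquad (1-C_0\Delta-o(1))\,\mathrm{cap}(s)\le\sum_b\ell_b=O(N).\tag{6}$$
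We first construct the code from these properties alone.

### C.1 The code

**Step 1: reduction to one variable.** Project on a standard Gaussian vector. With positive probability, every pairwise distance in the sample is multiplied by a factor between $N^{-2}$ and $N$. After rescaling we obtain an affine function $t$ such that the values $t_i=t(x_i)$ lie in $[1,N^{A+4}]$ and differ pairwise by at least 1.

**Step 2: filling the buckets.** Let $\kappa'=\kappa/10$, and give point $i$ the weight $I_i+\kappa'$. Take the points in increasing order of $t_i$. Fill each bucket in turn for as long as its total weight stays at most $(1-\kappa')\ell_b$.

A completed bucket leaves at most $B+1=o(\ell_b)$ unused. By (6) and the hypothesis on $\sum_iI_i$, all points are placed. Bucket $b$ holds at most $\ell_b/\kappa'$ points. On the sample, the bucket of a point is a step function of $t$.

**Step 3: independent features.** Divide $[0,1/2]$ into $m=\lceil\sqrt N\rceil$ equal intervals. If $\langle\omega t_i\rangle$ and $\langle\omega t_j\rangle$ lie in the same interval, then $\langle\omega(t_i\pm t_j)\rangle\le1/(2m)$ for one choice of sign. For $i\ne j$ and $\omega$ uniform on $[0,1]$, this has probability at most $4/m$, since $|t_i\pm t_j|\ge1$.

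Draw $\omega_1,\dots,\omega_7$ independently. The probability that some point shares its interval with another point of its bucket under all seven is at most
$$N\big(N^{1/3+o(1)}/m\big)^7=o(1).$$
Fix frequencies for which this does not happen.

For $0\le a\le k$ and $1\le e\le7$, let $\varphi_{ae}$ be a step function on the $m$ intervals. Choose all values independently and uniformly from $[0,1]$, and set
$$r_a(x)=\sum_{e=1}^7\varphi_{ae}\big(\langle\omega_et(x)\rangle\big)\in[0,7].$$
For each $a$, each point uses a table entry that no other point of its bucket uses. Conditioning on the remaining entries shows that, within a bucket, all the numbers $r_a(x_i)\bmod1$ are independent and uniform.

**Step 4: choosing the seeds.** For a seed $\sigma\in\{1,\dots,F_b\}^k$ define
$$u_\sigma(x)=r_0(x)+\sum_{a=1}^k\sigma_ar_a(x)\in[0,14kF_b],\qquad \hat y_\sigma(x)=\mathbb 1\{p(x)-2\langle u_\sigma(x)\rangle>0\}.\tag{7}$$
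If $\sigma\ne\sigma'$, then $(u_\sigma(x_i),u_{\sigma'}(x_i))$ is uniform on the two-dimensional torus. Indeed, the difference is a nonzero integer combination of $r_1,\dots,r_k$, and $r_0$ is independent of these. So the prediction vectors of distinct seeds on bucket $b$ are pairwise independent. Each has the law $P=\bigotimes_{i\in b}\mathrm{Ber}(p(x_i))$.

Let $Q$ be the product law that errs at point $i$ with probability $\delta_i$. By (1),
$$\mathrm{KL}(Q\|P)=\sum_{i\in b}I_i\le(1-\kappa')\ell_b.$$
Let $\mathcal G$ be the set of prediction vectors with at most $\sum_{i\in b}\delta_i+\ell_b^{2/3}$ errors, none of them at a point with $\delta_i=0$. Chebyshev's inequality gives $Q(\mathcal G)\ge1-\ell_b^{-1/3}/\kappa'$. By data processing,
$$\log\frac1{P(\mathcal G)}\le\frac{\mathrm{KL}(Q\|P)+1}{Q(\mathcal G)}\le(1-\kappa'/2)\,\ell_b.$$

There are $2^{\ell_b}$ seeds. By pairwise independence and Chebyshev's inequality, the probability that none lands in $\mathcal G$ is at most
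$$\frac1{2^{\ell_b}P(\mathcal G)}\le2^{-\kappa'k/2}.$$
A union bound over the $O(N)$ buckets lets us fix tables and seeds that succeed in every bucket. We may also require $p(x_i)\ne2\langle u_\sigma(x_i)\rangle$ for all $i$ and $\sigma$, which holds almost surely. The excess number of errors is $\sum_b\ell_b^{2/3}=o(N)$.

**The front end.** It remains to compute (7) on the sample, using the seed of each point's bucket. By (2), each $\langle\omega_et\rangle$ is obtained from $O(A)$ zigzags with $\lceil N^{1/4}\rceil$ pieces. Lemma A.1 then gives all of $r_0,\dots,r_k$ with $O(kN^{1/4})$ neurons.

To obtain $p(x)$, threshold the outputs of the partition networks, encode the resulting bits as an integer, and apply Lemma A.1. By the same lemma, any nonnegative function of the bucket costs $O(\sqrt{\#\text{buckets}})$ neurons. For the parameter count, all of this takes $O(A)$ layers.

### C.2 Implementation for the parameter count

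Use $n_0=(1-o(1))W/k$ buckets, numbered $1,\dots,n_0$, and let $b(x)$ be the bucket of $x$. The front end finishes with a layer holding
$$r_0,\dots,r_k,\qquad b(x),\qquad b(x)^2,\qquad p(x).$$
With all connections counted, it has $dN^{o(1)}+O(k^2\sqrt N+n_0)=o(W)$ parameters. The value $p(x)$ is copied through every later layer.

The next layer has, for each bucket $b$ with seed $\sigma^b$, the neuron
$$\Big(r_0+\sum_a\sigma^b_ar_a-M\,(b(x)-b)^2\Big)_+ .$$
Its argument is affine in the preceding layer. For large $M$, only the neuron with $b=b(x)$ can be nonzero. One neuron in the following layer sums them and obtains $u=u_{\sigma^{b(x)}}(x)$. These two layers have $n_0(k+O(1))$ parameters.

Put $T=\lfloor W/(kL)\rfloor=N^{1-o(1)}$. A layer of $T$ neurons followed by a summing layer applies $Z_T$ with $O(T)$ parameters. For a suitable $C_0=C_0(A)$ there is room for $J\ge(L-C_0)/2$ such pairs, at total cost $O(LT)=o(W)$. Any spare layer only copies values.

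Take $F_b=\lfloor T^J/(28k)\rfloor$. By (2) the network computes $2\langle u\rangle$, and its output implements (7). With the $o(1)$ in $n_0$ chosen suitably, it has at most $W$ parameters. Finally $\ell_b=N^{o(1)}$, and
$$\sum_b\ell_b=(1-o(1))\,WJ\log N\ge(1-C_0/L-o(1))\,\mathrm{cap}(W),$$
so (6) holds.

### C.3 Implementation for the neuron count

**Layout.** Let $K=(1+o(1))\sqrt U$ be a multiple of $k$. We use $G$ consecutive *blocks* of $K$ *main neurons*, where $GK=(1-o(1))U$. Each block is divided into *groups* of $k$ consecutive neurons. Groups and main neurons are numbered by integers.

A bucket is a pair $(g,j)$, where $g$ is a group in some block $\alpha$ and $j$ is a main neuron in a block $\beta$, with $\alpha<\beta<G$. Its seed is stored in the $k$ weights from $g$ to $j$. Different buckets use disjoint sets of weights. Take
$$F_{(g,j)}=\big\lfloor2^{K(G-\beta)}/(28k)\big\rfloor.$$
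Each pair of blocks contributes $K^2/k$ buckets. Hence $k\le\ell_b\le kU$, and
$$\sum_b\ell_b=\sum_{\alpha<\beta<G}K^2\big(K(G-\beta)-O(\log k)\big)=(1-o(1))\frac{U^3}6,$$
which gives (6).

On a point of bucket $(g,j)$, the network will act as follows.

- Group $g$ outputs $r_1,\dots,r_k$.
- Neuron $j$ outputs $\sum_a\sigma_ar_a$.
- Every other main neuron in blocks $1,\dots,\beta$ outputs zero.
- Every main neuron after block $\beta$ performs one fold.

**Control signals.** The front end computes $\alpha,\beta,g,g^2,j,j^2$ as functions of $x$. This takes $O(U/\sqrt k)$ neurons. For each block $c$, another $O(k)$ neurons compute:

- the indicators of $\alpha=c$, $\beta=c$ and $\beta<c$;
- the gated features $\mathbb 1\{\alpha=c\}r_a$;
- the gated values $\mathbb 1\{\alpha=c\}g$, $\mathbb 1\{\alpha=c\}g^2$, $\mathbb 1\{\beta=c\}j$ and $\mathbb 1\{\beta=c\}j^2$.

For a main neuron $\nu$ in group $g_\nu$ of block $c$, the quantity
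$$E_\nu=\mathbb 1\{\alpha=c\}(g-g_\nu)^2+\mathbb 1\{\beta=c\}(j-\nu)^2+\big(\mathbb 1\{\beta>c\}-\mathbb 1\{\alpha=c\}\big)$$
is affine in these signals. It is at least 1 when $\nu$ should be silent, and zero otherwise.

**A block.** Block $c$ receives a value $v_c$, with $v_1=0$, and has a scale $\Lambda_c>0$. Index its neurons locally by $\nu=1,\dots,K$. Starting from $T_0=\Lambda_cv_c$, define the outputs $z_\nu$ by
$$z_\nu=\Big(T_{\nu-1}-\tfrac12\Lambda_c\mathbb 1\{\beta<c\}+\mu_\nu+\psi_\nu-M_\nu E_\nu\Big)_+,\qquad T_\nu=2T_{\nu-1}-4z_\nu.$$
Each $T_\nu$ is affine in earlier neurons, so it needs no neuron of its own. The other terms are as follows.

- The term $\mu_\nu$ is the input from main neurons of earlier blocks through the seed weights.
- The constant $M_\nu$ is large enough that $z_\nu=0$ on the sample whenever $E_\nu\ge1$.
- If $\nu$ is the $a$-th neuron of its group, then
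$$\psi_\nu=\mathbb 1\{\alpha=c\}\Big(r_a+4\sum_{1\le a'<a}2^{a-1-a'}r_{a'}\Big).$$

Two gates produce the next block's input:
$$v_{c+1}=\mathbb 1\{\beta=c\}\,\frac{2\,(r_0+\sum_\nu z_\nu)}{2^{K(G-c)}}+\mathbb 1\{\beta<c\}\Big(\frac{T_K}{\Lambda_c}\Big)_+.$$
The network predicts $\mathbb 1\{p(x)-v_{G+1}>0\}$.

**Correctness.** Fix a sample point. For $c\le\beta$ we have $v_c=0$, and all such blocks other than $\alpha$ and $\beta$ are silent.

In block $\alpha$, all $\mu_\nu$ vanish. By induction, the $a$-th neuron of group $g$ sees
$$T_{\nu-1}=-4\sum_{1\le a'<a}2^{a-1-a'}r_{a'}.$$
The term $\psi_\nu$ cancels this, so the neuron outputs $r_a$.

In block $\beta$, only neuron $j$ is uninhibited. It has $T_{\nu-1}=\psi_\nu=0$ and $\mu_\nu=\sum_a\sigma_ar_a$. Hence
$$v_{\beta+1}=2u_\sigma(x)/2^{K(G-\beta)}\in[0,1].$$

In a block $c>\beta$, the values $\tilde T_\nu=T_\nu/\Lambda_c$ satisfy
$$\tilde T_\nu=2\tilde T_{\nu-1}-4\big(\tilde T_{\nu-1}-\tfrac12+\mu_\nu/\Lambda_c\big)_+.$$
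Apart from $\mu_\nu/\Lambda_c$, this is the map $Z_2$, whose formula in (2) is 2-Lipschitz on $\mathbb R$.

The inputs $\mu_\nu$ depend only on earlier blocks. Given $\xi>0$, we can therefore proceed block by block. We choose $\Lambda_c$ so that $|\mu_\nu|/\Lambda_c\le\xi$ on the sample, and then choose the constants $M_\nu$ in order. By (2),
$$\big|v_{G+1}-2\langle u_\sigma(x)\rangle\big|\le4\xi\,2^U.$$
The comparisons in (7) have no ties, so for small $\xi$ the network reproduces them on the whole sample.

The neurons outside the blocks number $O(kN^{1/4}+U/\sqrt k+kG)+o(N^{1/3})=o(U)$. So $GK=(1-o(1))U$ can be chosen to keep the total at most $U$. This completes the proof of Theorem 3.1. ∎

## Appendix D. Generalization results (proofs for Section 4)

### D.1 Min-size interpolators

**Proposition D.1.** Fix $0<\gamma\le1/16$ and a small partition. There is $C=C(A)$ such that w.h.p., if $S$ is separated, then
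$$\mathrm{cap}(s_{\min})/N\le(1+C\Delta)\bar{\mathsf H}+C\sqrt\gamma.$$
If the partition is also $\gamma$-regular, then in addition $\mathrm{cap}(s_{\min})/N\ge\bar{\mathsf H}-C\gamma^{1/5}$. In that case every interpolator of size at most $(1+o(1))s_{\min}$ has capacity at most $3N$ and satisfies
$$\big(\mathbb E(p_h-\bar\eta)^2\big)^{1/2}\le C\sqrt{\Delta\bar{\mathsf H}}+C\gamma^{1/5}.\tag{8}$$

*Proof.* Let $\tau=\sqrt\gamma\le1/4$. Apply Theorem 3.1 with $p=\bar\eta^\tau$ and $\delta_i=0$. The costs are i.i.d. and at most $\log(1/\tau)$. Their mean is
$$\mathbb E\,\mathrm{CE}(\bar\eta,\bar\eta^\tau)\le\bar{\mathsf H}+\log\frac1{1-\tau}\le\bar{\mathsf H}+2\tau.$$
By the law of large numbers, there is an interpolator of capacity at most $R_0N$, where
$$R_0=\frac{\bar{\mathsf H}+3\tau}{1-C_0\Delta}.$$
Since $C_0\Delta\le1/3$, this proves the first claim and shows that $R_0+\tau\le3$.

Now assume regularity. We have $\overline{\mathrm{Rate}}(\tau)\ge\bar{\mathsf H}-H(\tau)$. For an interpolator of capacity at most $RN$, inequality (4) therefore gives
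$$\tfrac12\,\mathbb E(p_h-\bar p_\tau)^2\le R-\bar{\mathsf H}+H(\tau)+3\tau+o(1).\tag{9}$$
Take $R=R_0+\tau$. Using $|\bar p_\tau-\bar\eta|\le\tau$ and $H(\sqrt\gamma)=O(\gamma^{2/5})$, we obtain (8).

Finally, take $R=\bar{\mathsf H}-H(\tau)-4\tau$. If $R\ge\tau$, the right side of (9) is eventually negative, so no interpolator has capacity at most $RN$. If $R<\tau$, the claimed lower bound is trivial. ∎

**Proof of Theorem 4.1.** Fix $\gamma$ and take a partition from Assumption 2.4. It is $\gamma$-regular. By uniform continuity, $\bar{\mathsf H}$ and $\mathbb E[\bar\eta(1-\bar\eta)]$ differ from $\mathsf H$ and $\mathbb E[\eta(1-\eta)]$ by amounts that vanish with $\gamma$, uniformly in $N$.

Part 1 follows from Proposition D.1 by letting $N\to\infty$ and then $\gamma\to0$. Part 2 follows in the same way from (3) and (8), since
$$\bar\eta+(1-2\bar\eta)\bar\eta=2\bar\eta(1-\bar\eta).$$

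For part 3, choose a dyadic grid that also approximates $V$ by a union $V'$ of cells, up to probability $\gamma$. Then
$$\mathbb E[(h-Y)\mathbb 1_{V'}]=\mathbb E[(p_h-\bar\eta)\mathbb 1_{V'}],$$
and (8) applies. ∎

### D.2 Proof of Theorem 4.2

Fix $\gamma$ and a partition from Assumption 2.4. Write $o_\gamma(1)$ for quantities that vanish as $\gamma\to0$, uniformly in large $N$. The barred and unbarred versions of $\mathrm{Rate}$, $\mathrm{Train}$ and $\mathrm{Test}$ differ by $o_\gamma(1)$.

We apply Theorem 3.1 with $p=\bar p_\tau$, choosing $\delta_i$ according to the cell.

- On a cell with $\tau<\bar\eta<1-\tau$, let $\hat Y\sim\mathrm{Ber}(p)$ and flip it with probability $\tau$ to obtain $Y'$. Then $Y'\sim\mathrm{Ber}(\bar\eta)$. Set $\delta_i=\mathbb P(\hat Y\ne Y'\mid Y'=y_i)$. The mean of $\delta_i$ on the cell is $\tau$. The mean of $I_i$ is the mutual information $H(\bar\eta)-H(\tau)$, and Bayes' rule gives $I_i\le\log(1/\tau)$.
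- On any other cell, $p\in\{0,1\}$. Set $\delta_i=|y_i-p|$. Then $I_i=0$, and $\delta_i$ has mean $\min\{\bar\eta,1-\bar\eta\}$.

Overall, $\mathbb EI_i=\overline{\mathrm{Rate}}(\tau)$ and $\mathbb E\delta_i=\overline{\mathrm{Train}}(\tau)$.

For the last $\lceil\rho N\rceil$ indices, reset $\delta_i$ to $|y_i-p(x_i)|$, which makes their cost zero. Since $\mathrm{Rate}(\tau)$ is bounded below, we can choose $\rho=C_0\Delta+o_\gamma(1)$ so that
$$(1-\rho)\,\overline{\mathrm{Rate}}(\tau)\le(1-C_0\Delta)\,\mathrm{Rate}(\tau)-2\gamma.$$
The law of large numbers and Theorem 3.1, with $\kappa=\gamma$, show that w.h.p. every empirical risk minimizer satisfies
$$\mathcal L_S(h)\le\mathrm{Train}(\tau)+C_0\Delta+o_\gamma(1).$$

Apply (4) with $R=\mathrm{cap}(s)/N$. Its left side is nonnegative, so $\mathcal L_S(h)\ge\mathrm{Train}(\tau)-o_\gamma(1)$. Inserting the upper bound on $\mathcal L_S(h)$ instead gives
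$$2(1-2\tau)^2\,\mathbb E(p_h-\bar p_\tau)^2\le\lambda C_0\Delta+o_\gamma(1).$$
By (3), $|\mathcal L_{\mathcal D}(h)-\mathrm{Test}(\tau)|\le C\sqrt\Delta+o_\gamma(1)$. Let $\gamma\to0$. ∎

### D.3 Proof of Theorem 4.3

**Part 1.** Partition by the prediction of the given network. Fano's inequality gives $\bar{\mathsf H}\le H(\varepsilon^\star)$. Fix a small $\kappa>0$. By the first claim of Proposition D.1, w.h.p. a min-size interpolator has capacity at most $RN$, where $R=(1+C\Delta)H(\varepsilon^\star)+\kappa$.

Apply Theorem 3.2 and Lemma B.1 to the functions equal to $1$ when $h(x)=y$ and to $\kappa$ otherwise. For an interpolator this gives
$$0\le\log\big(1-(1-\kappa)\mathcal L_{\mathcal D}(h)\big)+R+o(1).$$
Rearrange and let $\kappa\to0$.

**Part 2.** Fix a small $\gamma$, to be chosen in terms of $A$ and $\kappa$. Starting from the trivial partition, repeat the following step. Among networks $h$ with $\sum_c|\Gamma_c(h)|>\gamma$, choose one with the fewest neurons, and split every cell according to its prediction. Stop when there is no such network.

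If $\bar\eta'$ is the new cell mean, then
$$\mathbb E|\bar\eta'-\bar\eta|\ge\sum_c|\Gamma_c(h)|>\gamma.$$
So $\mathbb E\bar\eta^2$ increases by $\mathbb E(\bar\eta'-\bar\eta)^2>\gamma^2$, and there are at most $\gamma^{-2}$ steps. Let $U_1,U_2,\dots$ be the sizes of the chosen networks. For $M\ge\gamma^{-2}$ define
$$\mathcal E=\bigcup_i\big[\,U_i^3/18,\ MU_i^3/18\,\big].$$

Given $N\notin\mathcal E$, stop the process just before the first step with $U_i^3>18N$, or at its end if there is none. Capacity at most $3N$ means $U^3\le18N$, so the resulting partition is $\gamma$-regular. Each network defining it has $U_i^3<18N/M$.

Suppose the theorem fails for arbitrarily large $M$. The counterexamples form a sequence with $N\to\infty$ and $d=o(N^{1/3})$, along which these partitions are small and $\gamma$-regular. By Proposition D.1 and (3), w.h.p. on separated samples every interpolator with the fewest neurons satisfies
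$$\mathcal L_{\mathcal D}(h)\le2\,\mathbb E[\bar\eta(1-\bar\eta)]+C\gamma^{1/5}\le2\bar\varepsilon(1-\bar\varepsilon)+C\gamma^{1/5},$$
where $\bar\varepsilon=\mathbb E\min\{\bar\eta,1-\bar\eta\}$.

Inequality (3) also shows that every network with at most $N^{1/3}$ neurons has error at least $\bar\varepsilon-2\gamma$. Thus $\bar\varepsilon\le\varepsilon_N+2\gamma$. Both $\bar\varepsilon$ and $\varepsilon_N$ lie in $[0,1/2]$, where $2a(1-a)$ is increasing and 2-Lipschitz. Hence
$$\mathcal L_{\mathcal D}(h)\le2\varepsilon_N(1-\varepsilon_N)+4\gamma+C\gamma^{1/5}.$$
If $\gamma$ was chosen with $4\gamma+C\gamma^{1/5}\le\kappa$, this contradicts the choice of the counterexamples. ∎
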